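# Tight Action and Reward Certificates for Message Ablation under Adversarial Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Ablated Message Ensemble (AME) protects an agent that receives $n$ messages, up to $C$ of them forged, by voting over a base policy's actions on subsets of $k$ messages. We determine, up to absolute constants, how benign an action any defense can guarantee. The results concern worst-case deterministic base policies and cover all $k\le n-2C$. Let $\rho=\min\{1,kC/n\}$. With $q>(n-k)/C$ discrete actions, the least possible probability of a non-benign action is
$$\Theta\Big(\min\Big\{\rho,\ \frac Cn\Big(1+\frac{\ln(2qC/(n-k))}{\ln(n/k)}\Big)\Big\}\Big).$$
With continuous actions, the least possible distance to the convex hull of the benign actions, relative to their diameter, is
$$\Theta\Big(\frac Cn+\sqrt{\frac{C\rho\ln(e/\rho)}{n\ln(n/k)}}\Big).$$
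Here the upper bound holds in every dimension, and the lower bound needs dimension at least $12(n/C)\ln(n/k)$. Given enough actions or dimensions, every rule that sees only the multiset of votes has error $\Omega(\rho)$, which can be polynomially larger. We also derive tight reward certificates, assuming concave Lipschitz action values in the continuous case. The optimal defenses use the same policy evaluations as AME, but solve programs whose size is exponential in $C$.

## 1 Introduction

An agent that acts on its teammates' messages can be steered by anyone who forges them. Sun et al. [1] proposed AME as a certified defense. A base policy is trained to act on $k$ of the $n$ incoming messages. In deployment it is run on every $k$-subset, and the results are combined by plurality or by coordinate-wise median. An action is *benign* if the base policy would take it on some $k$ clean messages.

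AME certifies a discrete action as benign when its votes outnumber the contaminated subsets. It certifies that a continuous action lies in the bounding box of the benign actions when most subsets are clean, which requires $k=O(n/C)$. A larger $k$ lets the policy use more information, so it matters whether these limits come from the problem or from the voting rule.

Three difficulties arise in deciding this. **Challenge I:** Helly-type arguments give perfect certificates, but only when the number of actions or the dimension is at most about $(n-k)/C$. **Challenge II:** Base actions on overlapping subsets are corrupted together. Treating them as separate votes, a fraction $\rho$ of which is bad, discards this structure. **Challenge III:** A lower bound must cover randomized defenses that know the whole base policy.

This paper makes three contributions, for deterministic base policies and $k\le n-2C$.

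**(1)** We find the optimal failure probability for every number of discrete actions (Theorem 4.2). We also find the optimal dimension-free error for continuous actions (Theorem 4.3), which is the main technical result.

**(2)** We show that, with at least $3/\rho$ actions or dimensions, no substitute for the plurality or the median has error $o(\rho)$ unless it knows which messages produced each vote (Proposition 4.4).

**(3)** We turn both action certificates into tight reward certificates against the worst benign choice of subsets (Appendix A). These assume that forged messages influence the future only through the victim's actions. The continuous one also assumes concave Lipschitz action values.

The table gives the resulting orders of error for large $n$, with $q=n$ actions or in high dimension.

| Regime | Vote-only rules, at least | Optimal, discrete | Optimal, continuous |
|---|---|---|---|
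| $k=C=n^{1/3}$ | $n^{-1/3}$ | $n^{-2/3}$ | $n^{-1/2}$ |
| $k=C=n^{1/2}$ | $1$ | $n^{-1/2}$ | $n^{-1/4}/\sqrt{\ln n}$ |
| $k=n^{0.9}$, $C=\alpha n$, fixed $\alpha<1/2$ | $1$ | $\alpha$ | $\alpha$ |

## 2 Message Ablation in Communicative Multi-agent Learning

**Messages and Attacks.** We use the model of [1]. In a system of $N$ agents, a victim with interaction history $\tau$ receives $n=N-1$ messages at each step. An attacker replaces at most $C\ge1$ entries of the clean list $\mathbf m_{\rm benign}$, producing $\mathbf m_{\rm adv}$. The attacker knows the defense but not the random bits it will use at this step.

**Base Policy.** A deterministic message-ablation policy $\hat\pi$ maps $\tau$ and $k$ messages to an action in $\mathcal A$. The benign set $\mathcal A_{\rm benign}$ consists of its actions on all $k$-subsets of $\mathbf m_{\rm benign}$.

**Notation.** Throughout, $1\le k\le n-2C$. Such a $k$ exists exactly when $C<n/2$, the standing assumption of [1]. Put
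$$\alpha=\frac Cn,\quad \ell=\ln\frac nk,\quad \rho=\min\{1,k\alpha\},\quad \Lambda=\ln\frac e\rho,\quad h=\frac{n-k}{C},\quad T=\frac{\ell}{\alpha}.$$
From $h=(1-e^{-\ell})/\alpha$ and $\rho\ge e^{-\ell}$ we get
$$2\le h\le\min\{T,1/\alpha\},\qquad T\le(1+\ell)h,\qquad 1\le\Lambda\le1+\ell. \tag{1}$$
Norms are Euclidean, information is measured in nats, and all implied constants are absolute.

## 3 Problem Formulation: The Best Possible Certificate

A *defense* is any randomized map from $(\hat\pi,\tau,\mathbf m_{\rm adv})$ to an action $\tilde a$. An *instance* consists of a message space, a base policy, a history, a clean list and an attack.

**Definition 3.1 (Optimal Errors).** For $|\mathcal A|=q$, let $\delta^*$ be the infimum of those $\delta$ for which some defense satisfies $\Pr[\tilde a\notin\mathcal A_{\rm benign}]\le\delta$ on every instance. For $\mathcal A=\mathbb R^L$, let $\varepsilon^*$ be the infimum of those $\varepsilon$ for which some defense satisfies, on every instance,
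$$\mathbb E\operatorname{dist}(\tilde a,\operatorname{conv}\mathcal A_{\rm benign})\le\varepsilon\operatorname{diam}(\mathcal A_{\rm benign}).$$

**Comparison with the Range Certificate.** Distance to the convex hull bounds the loss, relative to the worst benign action, for all concave Lipschitz rewards at once. Lying in the bounding box does not make this distance small.

For example, take $k=1$ and use one coordinate for each subset of $[n]$ of size $\lfloor n/2\rfloor+1$. Let message $i$ produce the indicator vector of the subsets containing $i$. The median is the all-ones vector, whereas each benign action has coordinate average at most $3/4$. So even without an attack, the median is at least a quarter of the diameter away from the hull. Our continuous certificate, in turn, does not imply membership in the box.

## 4 Optimal Defenses and Their Limits

Section 4.1 defines the defenses, Section 4.2 states their guarantees with matching lower bounds, and Section 4.3 treats voting rules. The proofs are in Appendix B.

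### 4.1 Minimax Message Ensembles

For a $k$-set $S\subseteq[n]$, let $f(S)$ be the base action on the received messages indexed by $S$. We call $f$ the *table*; it is what AME computes before voting. For each $B\subseteq[n]$ with $|B|\le C$, put
$$A_B=\{f(S):S\cap B=\emptyset\}.$$
If $B$ is the forged set, then $A_B\subseteq\mathcal A_{\rm benign}$. Any two of the sets $A_B$ intersect, because $k\le n-2C$.

**Definition 4.1 (Minimax Ensemble).** For discrete actions, sample $\tilde a$ from a distribution $x$ on $\mathcal A$ that minimizes
$$\max_B\ x(\mathcal A\setminus A_B). \tag{2}$$
For continuous actions, if some $A_B$ is a single point, output that point. Otherwise output a point $x$ that minimizes
$$\max_B\ \frac{\operatorname{dist}(x,\operatorname{conv}A_B)}{\operatorname{diam}A_B}. \tag{3}$$

### 4.2 Tight Robustness Certificates

#### 4.2.1 Certificates for Discrete Action Space

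**Theorem 4.2 (Optimal Discrete Action Certificate).** Let $k\le n-2C$. The minimax ensemble attains $\delta^*$. If $q\le h$, then $\delta^*=0$. If $q>h$, then
$$\delta^*=\Theta\Big(\min\Big\{\rho,\ \alpha+\frac{\ln(2q/h)}T\Big\}\Big).$$

**Remarks.** (1) The guarantee needs no agreement among the benign subsets. (2) Acting on one random subset fails with probability at most $\rho$. For $k\le n/C$, the optimal defense replaces the factor $k$ in $\rho=k\alpha$ by $1+\ln(2q/h)/\ln(n/k)$ whenever the latter is smaller.

#### 4.2.2 Certificates for Continuous Action Space

**Theorem 4.3 (Optimal Continuous Action Certificate).** Let $k\le n-2C$ and
$$\varepsilon_0=\alpha+\sqrt{\rho\Lambda/T}.$$
In every dimension $L$, the minimax ensemble deterministically satisfies
$$\operatorname{dist}(\tilde a,\operatorname{conv}\mathcal A_{\rm benign})\le O(\varepsilon_0)\operatorname{diam}(\mathcal A_{\rm benign}).$$
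If $L\ge12T$, then $\varepsilon^*=\Theta(\varepsilon_0)$.

**Remarks.** (1) The lower bound needs some condition on $L$. If $L+1\le h$, any $L+1$ of the sets $A_B$ share a point, and Helly's theorem gives $\varepsilon^*=0$. By (1), the condition $L\ge12T$ is within a factor $O(1+\ell)$ of this threshold. (2) For $k\le n/C$, the rate is
$$\varepsilon_0=\frac Cn\Bigg(1+\sqrt{\frac{k\ln(en/(kC))}{\ln(n/k)}}\Bigg).$$

**Choosing the Ablation Size.** For $k\le\min\{n/C,n/2\}$, the continuous error is $O(\sqrt k\,C/n)$, although the fraction of contaminated votes is of order $kC/n$. If $C/n$ is fixed and $k=o(n)$, the error is $O(C/n)$ for large $n$, even when almost every vote is contaminated.

### 4.3 What Voting Cannot Achieve

Call a defense *vote-only* if it depends on the received messages only through the multiset $\{f(S)\}_S$. This includes AME, its partial-sample variant, and any robust mean or geometric median of the base actions.

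**Proposition 4.4.** If $q\ge3/\rho$, every vote-only defense has worst-case failure probability at least $\rho/3$. If $L\ge3/\rho$, every vote-only defense has worst-case relative error at least $\rho/5$.

## 5 Related Work

**Certified Defenses.** Levine and Feizi [2] introduced randomized ablation for classification, and Sun et al. [1] developed it for communication. A recent survey [3] covers AME among the certificates for reinforcement learning. Ertan et al. [4] bound the influence of misbehaving agents by means of a trusted noisy moderator, which is a different guarantee.

**Byzantine Agreement.** For $k=1$, the zero-error thresholds are familiar from strong consensus [5] and vector consensus [6, 7]. Xiang and Vaidya [8] introduced diameter-relative distance to the honest hull, together with a minimax rule. Program (3) adapts that rule. Our subject is the dependence on $k$, which does not arise in their model.

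**Functions of Subsets.** Work on privacy also aggregates a black-box function over subsets of its input, using the subset structure [9, 10]. Afzali, Ashtiani and Smith [11] apply Helly's theorem to obtain exact convex-hull guarantees at a cost that grows with the dimension. We claim no novelty for the zero-error cases.

The closest dimension-free tool is the no-dimension Helly theorem of Adiprasito, Bárány, Mustafa and Terpai [12]. Bounds of that type use only that every $\lfloor h\rfloor$ of the sets $A_B$ intersect, and give error $O(h^{-1/2})$. In the first row of our table this is $n^{-1/3}$, against the optimal $n^{-1/2}$.

**Proof Techniques.** Our lower bounds use the standard random construction of dispersers. The sampling step in the discrete upper bound is related to degree lower bounds for dispersers; see [13] for both. The continuous upper bound borrows the idea of conditioning under an information budget from correlation rounding [14] and from Eldan's measure decompositions [15].

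## 6 Conclusion

For $k\le n-2C$, we have determined the optimal discrete certificate and the optimal dimension-free continuous certificate for message ablation, up to constants. Both can be polynomially stronger than anything obtainable from the votes alone.

Two questions remain open. We do not determine $\varepsilon^*$ for $h-1<L<12T$. We also do not give efficient defenses, since (2) and (3) have one constraint for each possible forged set. The constants have not been optimized, and the separations are asymptotic.

# Appendix

## A Reward Certificates

Fix the other agents' policies and a discount factor $\gamma<1$. The attacker may choose a new forged set at each step. We assume that forged messages affect the future only through the victim's actions; in particular, they are not stored in $\tau$.

A *benign schedule* is a possibly randomized rule that sees the full history and always plays an action in the current $\mathcal A_{\rm benign}$. Let $V_{\rm ben}$ be the infimum of the expected discounted return over benign schedules. This is at least the return of the worst clean trajectory, which is the benchmark of the discrete reward certificate in [1]. The *loss* of a defense is $V_{\rm ben}$ minus its expected return under attack.

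**Corollary A.1 (Discrete Reward Certificate).** Consider environments with $q$ actions and rewards in $[0,1]$. The least worst-case loss of any defense is exactly
$$\frac{\delta^*}{(1-\gamma)(1-\gamma+\gamma\delta^*)},$$
and the minimax ensemble attains it.

For continuous actions, let $z$ denote the full history, including the current clean messages. Let $Q(z,a)$ be the infimum of the expected return from playing $a$ and then following a benign schedule.

**Corollary A.2 (Continuous Reward Certificate).** Suppose that $\mathcal A\subset\mathbb R^L$ is compact and convex, rewards are bounded, every $Q(z,\cdot)$ is concave and $\kappa$-Lipschitz, and every benign set has diameter at most $\Delta$. Then the minimax ensemble, projected onto $\mathcal A$, has loss $O(\kappa\Delta\varepsilon_0/(1-\gamma))$. If $L\ge12T$, every defense has loss $\Omega(\kappa\Delta\varepsilon_0/(1-\gamma))$ for some such environment, base policy and attack.

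## B Technical Proofs

### B.1 Hard Instances

**Lemma B.1 (Realizing a Table).** Let $f$ be any table, and let $B_1,\dots,B_g$ have size at most $C$. There are $g$ instances, with the same base policy, history and received list, such that $\mathcal A_{\rm benign}=A_{B_j}$ in instance $j$.

*Proof.* The $i$th received message is $(i,0)$. In instance $j$, the $i$th clean message is $(i,j)$ for $i\in B_j$ and $(i,0)$ otherwise. The policy ignores the history. On $\{(i,0):i\in S\}$ it returns $f(S)$. On a sample whose only nonzero tag is $j$, it returns a fixed element of $A_{B_j}$. Its other values are arbitrary. ∎

Call sets $B_1,\dots,B_g\subseteq[n]$ of size at most $C$ a *$(g,s)$-cover* if every $k$-set meets at least $s$ of them, counted with multiplicity. Here $s$ is a positive integer.

**Lemma B.2 (Covers).**

(a) There is a $(g,1)$-cover with $g=\lfloor h\rfloor+1\le3h/2$.

(b) There is a $(g,s)$-cover with $g\le12T/\Lambda$ and $s\ge\rho g/32$.

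*Proof.* For (a), split $n-k+1$ indices into $\lfloor h\rfloor+1$ sets of size at most $C$.

For (b), first let $k>n/2$. Split $2(n-k)$ indices into $g=\lceil2h\rceil\le5h/2$ sets of size at most $C$. Every $k$-set contains at least $n-k$ of these indices, so it meets at least $h\ge g/3$ sets. The bound on $g$ follows from $\Lambda\le2$ and $h\le T$.

Now let $k\le n/2$. Put
$$\sigma=\rho/32,\qquad r=\lceil2(1+\ell)/\Lambda\rceil,\qquad g=r\lceil1/\alpha\rceil\le\frac{3r}{2\alpha}.$$
By (1) and $\ell\ge\ln2$, we have $r\le3(1+\ell)/\Lambda\le7.5\,\ell/\Lambda$. Hence $g\le12T/\Lambda$.

Fix a partition of $[n]$ into $\lceil1/\alpha\rceil$ parts of size at most $C$. Apply $r$ independent uniform permutations to it, obtaining $g$ sets. Fix a $k$-set $S$ and a collection $J$ of $\lfloor\sigma g\rfloor$ part labels, of which $j_t$ belong to partition $t$. By the AM–GM inequality, the probability that $S$ meets only parts in $J$ is at most
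$$\prod_{t=1}^r(j_t\alpha)^k\le(\sigma g\alpha/r)^{rk}\le(2\sigma)^{rk}.$$
There are at most $e^{(1+\ell)k}$ choices of $S$. Since $\sigma g\le rk/2$, there are at most $(e/\sigma)^{\sigma g}\le(e/\sigma)^{rk/2}$ choices of $J$. The union bound is therefore at most
$$\big[e^{1+\ell}(4e\sigma)^{r/2}\big]^k<1,$$
because $4e\sigma<\rho/e=e^{-\Lambda}$. So for some outcome, every $k$-set meets more than $\sigma g$ parts. ∎

### B.2 Proofs in Discrete Action Space

*Proof of Theorem 4.2.* On each instance, the minimax ensemble fails with probability at most the value of (2). Conversely, apply Lemma B.1 to any table and all sets of size at most $C$. Every defense then fails with probability at least the value of (2) on one of these instances. Thus $\delta^*$ is the largest value of (2) over the finitely many tables, and the ensemble attains it.

**Upper bound.** Fix a table whose value is $\delta>0$. Playing $f(S)$ for a uniform $S$ shows that $\delta\le\rho$. By the minimax theorem, there is a distribution $\mu$ on forged sets such that
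$$\Pr_{B\sim\mu}[a\notin A_B]\ge\delta\quad\text{for every }a\in\mathcal A. \tag{4}$$

Draw $t\ge0$ independent sets from $\mu$. Let $X$ count the indices that lie in none of them. Let $Y$ count the actions that lie in $A_B$ for every drawn $B$.

We claim that $X-CY<k$ for every outcome. By (4), for each of these $Y$ actions $a$ we can add one set $B$ with $a\notin A_B$. If $X-CY\ge k$, some $k$-set $S$ avoids all the drawn and added sets. Then $f(S)$ belongs to all the corresponding $A_B$, although their intersection is empty. This proves the claim.

For $t=0$ the claim says $q>h$. Hence $\delta^*=0$ when $q\le h$.

In general, Jensen's inequality gives $\mathbb EX\ge n(1-\alpha)^t$, and (4) gives $\mathbb EY\le qe^{-\delta t}$. Choose
$$t=\Big\lfloor\frac{\ell}{2\ln(1/(1-\alpha))}\Big\rfloor.$$
Since $(1-\alpha)^2\ge k/n$, we have $t\ge1$. Since $\ln(1/(1-\alpha))\le2\alpha$, it follows that $t\ge T/8$. Taking expectations in the claim yields
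$$Cqe^{-\delta t}\ge\sqrt{nk}-k\ge\tfrac12(n-k)e^{-\ell/2}.$$
Therefore $\delta\le4\alpha+8\ln(2q/h)/T$.

**Lower bound.** Let $q>h$. Take the cover of Lemma B.2(a), which has $g\le q$. Let $f(S)$ be the label of a set that $S$ meets. Then $j\notin A_{B_j}$ for each $j$, and unused actions are never benign. Averaging over the instances of Lemma B.1 gives
$$\delta^*\ge\frac1g\ge\frac2{3h}. \tag{5}$$

Next take the cover of Lemma B.2(b) and an integer $1\le j\le s$. Split $[g]$ into $\lfloor s/j\rfloor$ nearly equal blocks, each of size at most $4gj/s$. By pigeonhole, every $S$ meets $j$ sets whose labels lie in one block. Let $f(S)$ be such a $j$-set of labels. The number of actions needed is at most
$$s(4eg/s)^j\le12T(128e/\rho)^j\le12Te^{6\Lambda j}.$$
An action $J$ is not benign in instance $i$ whenever $i\in J$. So $\delta^*\ge j/g$, provided that $12Te^{6\Lambda j}\le q$.

Put $W=\ln(q/(12T))$. If $W\ge6\Lambda$, choosing $j=\lfloor\min\{s,W/(6\Lambda)\}\rfloor$ gives
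$$\delta^*\ge\min\Big\{\frac\rho{64},\ \frac W{144T}\Big\}. \tag{6}$$
If $W<6\Lambda$, then $W/T\le6(1+\ell)/T\le12/h$, and (6) follows from (5).

Finally, (1) gives $\ln(2q/h)\le W+\ln24+\ell$. With (5), this yields
$$\alpha+\frac{\ln(2q/h)}T\le\frac WT+\frac6h\le\frac WT+9\delta^*.$$
By (6), either $\rho\le64\delta^*$ or the left side is at most $153\,\delta^*$. ∎

### B.3 Proofs in Continuous Action Space

The upper bound reduces to the following statement.

**Proposition B.3 (Margin Bound).** Let $\mu$ be a distribution on a family $\Omega$ of subsets of $[n]$, each of size at most $C$. Let $u_B$, for $B\in\Omega$, and $w_S$, for $|S|=k$, be vectors of norm at most one. Suppose that
$$\sum_B\mu_Bu_B=0,\qquad\langle u_B,w_S\rangle\ge\eta>0\quad\text{whenever }S\cap B=\emptyset.$$
Then $\eta=O(\varepsilon_0)$.

The idea is as follows. For each $S$, the deficits $\eta-\langle u_B,w_S\rangle$ have mean $\eta$, and they can be positive only on sets that meet $S$. Large deficits can be detected from a noisy copy of $w_S$, at little cost in information. We repeatedly detect such sets and use Poisson samples to make their total deficit small. The information spent is small enough that $k$ distinct indices can still be drawn at the end.

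*Proof.* Note that $\eta\le1$, since each $B$ is avoided by some $S$.

First suppose $\ell<16$. Here Maurey's sampling argument suffices. Draw $\lfloor h\rfloor$ independent sets from $\mu$. Some $S$ avoids them all, so the average of their vectors $u_B$ always has norm at least $\eta$. Its expected squared norm is at most $1/\lfloor h\rfloor$. Thus $\eta^2\le2/h\le34/T$, which is enough because $\rho\Lambda\ge e^{-16}$.

From now on let $\ell\ge16$, and put $\theta=T/64$ and $U_i=\{B\in\Omega:i\in B\}$. Let $V$ be a hidden uniform element of $[n]$, so that $\mathbb E\mu(U_V)\le\alpha$.

**Step 1: revealing information about $V$.** We build a transcript in rounds. Its state consists of the posterior $p$ of $V$ and a family $F\subseteq\Omega$, initially empty.

At a given state, let $X=(X_1,\dots,X_{2k})$ have independent entries with law $p$, and put $U_X=\bigcup_jU_{X_j}$. A *probe* is a randomized map from $X$ to a family $H\subseteq\Omega\setminus F$. Call it *efficient* if
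$$\mathbb E\mu(H)+\frac{1+I(X;H)}\theta\le3\,\mathbb E\mu(H\cap U_X). \tag{7}$$
If no efficient probe exists, stop. Otherwise choose one, as a function of the transcript, and perform the following round.

1. Put $V$ in a uniformly random position $J$ of $X$, and fill the other positions with fresh draws from $p$. Apply the probe and reveal only $H$.
2. For each $B\in H$, reveal an independent Poisson variable $P_B$ with mean $\theta\mu_B\mathbf 1[V\notin B]$. Then add $H$ to $F$.

Condition on the transcript before the round, and put $\beta=\mathbb E\mu(H\cap U_V)$. The tuple $X$ has law $p^{\otimes2k}$, and $(X,H)$ is independent of $J$. Hence $\mathbb E\mu(H\cap U_X)\le2k\beta$, and (7) gives
$$\mathbb E\mu(H)\le6k\beta,\qquad I(X;H)\le6k\theta\beta,\qquad\beta\ge\frac1{6k\theta}.$$
Since $V$ is independent of $J$ and the entries of $X$ are independent,
$$I(V;H)\le I(V;H\mid J)=\frac1{2k}\sum_jI(X_j;H)\le\frac{I(X;H)}{2k}\le3\theta\beta.$$

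Given $V$ and $H$, compare the law of the counts with that of independent Poisson variables of means $\theta\mu_B$. The relative entropy is $\theta\mu(H\cap U_V)$, and the reference law does not depend on $V$. So the counts reveal at most $\theta\beta$ further information about $V$.

The families $H$ of different rounds are disjoint. The expected sum of $\beta$ over all rounds is therefore at most $\mathbb E\mu(U_V)\le\alpha$. As each $\beta$ is at least $1/(6k\theta)$, the process stops almost surely. By the chain rule, the final transcript $Z$ and the final family $F$ satisfy
$$I(V;Z)\le4\theta\alpha=\frac\ell{16},\qquad\mathbb E\mu(F)\le\min\{1,6k\alpha\}\le6\rho. \tag{8}$$

**Step 2: drawing $k$ distinct indices.** Draw a fresh $X\sim p^{\otimes2k}$ from the final posterior. Unconditionally, each $X_j$ is uniform on $[n]$. Let $G$ be the event that $X$ contains at least $k$ distinct values. We show that $\Pr[G]\ge1/2$.

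The set $R=\{i:p(i)>1/(8k)\}$ has at most $8k$ elements. Let $\chi=\Pr[V\in R]=\mathbb E\,p(R)$. The conditional entropy of $V$ given $Z$ is at most $\ln2+\chi\ln(8k)+(1-\chi)\ln n$. By (8) and $\ell\ge16$,
$$\chi\le\frac{\ell/16+\ln2}{\ell-\ln8}\le\frac18.$$

Call a draw *wasted* if it repeats an earlier value while fewer than $k$ distinct values have appeared. Given $Z$ and the earlier draws, this has probability at most $p(R)+1/8$. The expected number of wasted draws is thus at most $k/2$. If $G$ fails, more than $k$ draws are wasted. Markov's inequality gives $\Pr[G]\ge1/2$.

On $G$, let $S$ consist of the first $k$ distinct values, and put $y=(w_S,1)$. Off $G$, put $y=0$. Define
$$v_B=(-u_B,\eta),\qquad D_B=\langle v_B,y\rangle.$$
Then $\|v_B\|^2\le2$, $\|y\|^2\le2$ and $D_B\le2$. The hypotheses give
$$D_B\le0\ \text{ for }B\notin U_X,\qquad\mathbb E\sum_B\mu_BD_B=\eta\Pr[G]\ge\frac\eta2. \tag{9}$$

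**Step 3: the sets in $F$.** Let
$$M=\sum_{B\in F}\Big(\frac{P_B}\theta-\mu_B\mathbf 1[V\notin B]\Big)v_B.$$
Given $V$ and everything revealed before a count, the corresponding term has mean zero and expected squared norm at most $2\mu_B/\theta$. The terms are thus orthogonal martingale increments, and (8) gives $\mathbb E\|M\|^2\le12\rho/\theta$.

If $P_B>0$, the final posterior gives no mass to the indices in $B$. In that case $B\notin U_X$, so $D_B\le0$. Therefore
$$\sum_{B\in F}\mu_BD_B=\frac1\theta\sum_{B\in F}P_BD_B-\langle M,y\rangle+\sum_{B\in F\cap U_V}\mu_BD_B\le\sqrt2\,\|M\|+2\mu(U_V).$$
Taking expectations,
$$\mathbb E\sum_{B\in F}\mu_BD_B\le5\sqrt{\rho/\theta}+2\alpha. \tag{10}$$

**Step 4: the sets outside $F$.** Condition on $Z$, and define
$$m(\lambda)=\mathbb E\big[\mu\{B\notin F:D_B\ge\lambda\}\,\big|\,Z\big].$$
Fix $0<\lambda\le2$ and $a>0$. Let $\xi$ be a standard Gaussian vector and $\sigma=\lambda/(2\sqrt a)$. Consider the probe
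$$H=\{B\notin F:\langle v_B,y+\sigma\xi\rangle\ge\lambda\},$$
and write $b=\mathbb E\mu(H\cap U_X)$. This probe has three properties.

- Comparing the law of $y+\sigma\xi$ given $X$ with that of $\sigma\xi$ gives $I(X;H)\le\mathbb E\|y\|^2/(2\sigma^2)\le4a/\lambda^2$.
- A set $B\notin F$ with $D_B\ge\lambda$ lies in $U_X$, and it enters $H$ with probability at least $1/2$. So $m(\lambda)\le2b$.
- A set $B\notin U_X$ has $D_B\le0$, so it enters $H$ with probability at most $e^{-\lambda^2/(4\sigma^2)}=e^{-a}$. So $\mathbb E\mu(H)\le b+e^{-a}$.

Because the process has stopped, this probe violates (7). Hence $3b<b+e^{-a}+(1+4a/\lambda^2)/\theta$. Using $1\le4/\lambda^2$, we obtain
$$m(\lambda)\le e^{-a}+\frac{4(1+a)}{\theta\lambda^2}. \tag{11}$$
This also holds for $\lambda>2$, where $m(\lambda)=0$.

Let $\lambda_0=2\sqrt{\Lambda/(\rho\theta)}$. For $0<\lambda\le\lambda_0$, use
$$\mathbb E\,m(\lambda)\le\mathbb E\mu(U_X)\le\min\{1,2k\alpha\}\le2\rho.$$
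For $\lambda>\lambda_0$, use (11) with $a=\ln(1/\rho)+2\ln(\lambda/\lambda_0)$. Integrating gives
$$\mathbb E\sum_{B\notin F}\mu_BD_B\le\int_0^\infty\mathbb E\,m(\lambda)\,d\lambda\le3\rho\lambda_0+\frac{4(\Lambda+2)}{\theta\lambda_0}\le12\sqrt{\rho\Lambda/\theta}. \tag{12}$$

Combining (9), (10) and (12) yields $\eta\le4\alpha+272\sqrt{\rho\Lambda/T}$. ∎

*Proof of Theorem 4.3.*

**Upper bound.** If some $A_B$ is a single point, that point belongs to every $A_{B'}$, and the error is zero. Otherwise put $\Delta_B=\operatorname{diam}A_B>0$. The objective (3) is continuous and coercive, so it has a minimizer $x$. Let $\varepsilon$ be its value. Since $A_B\subseteq\mathcal A_{\rm benign}$ for the forged set $B$, it suffices to show $\varepsilon=O(\varepsilon_0)$.

We have $\varepsilon\le1$. Indeed, the set $A_B$ of least diameter meets every $A_{B'}$, so each of its points is within $\Delta_{B'}$ of $A_{B'}$.

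Suppose $\varepsilon>0$, and let $\Omega$ be the family of sets attaining the maximum at $x$. For $B\in\Omega$, let $u_B$ be the unit vector pointing from $x$ to its projection onto $\operatorname{conv}A_B$. If the origin were outside the convex hull of these vectors, some direction would have positive inner product with all of them. A small step in that direction would decrease (3). So $\sum_B\mu_Bu_B=0$ for some distribution $\mu$ on $\Omega$.

For $B\in\Omega$ and $S\cap B=\emptyset$, the projection property and the triangle inequality give
$$\langle u_B,f(S)-x\rangle\ge\varepsilon\Delta_B,\qquad\|f(S)-x\|\le(1+\varepsilon)\Delta_B\le2\Delta_B.$$
Let $w_S$ be the unit vector along $f(S)-x$, or zero if $f(S)=x$. Proposition B.3 applies with $\eta=\varepsilon/2$.

**Lower bound.** Take a $(g,s)$-cover with $g\le L$, and regard $\mathbb R^g$ as a subspace of $\mathbb R^L$. For each $S$, let $J(S)$ consist of the labels of exactly $s$ sets that $S$ meets. Define
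$$f(S)=\frac{\mathbf 1_{J(S)}}{\sqrt s},\qquad u_j=\frac1g\mathbf 1_{[g]}-e_j. \tag{13}$$
Then $\|u_j\|\le1$ and $\sum_ju_j=0$. Every $a\in A_{B_j}$ has $a_j=0$, so $\langle u_j,a\rangle=\sqrt s/g$. Consequently, for every point $x$,
$$\frac1g\sum_j\operatorname{dist}(x,\operatorname{conv}A_{B_j})\ge\frac1g\sum_j\Big(\frac{\sqrt s}g-\langle u_j,x\rangle\Big)=\frac{\sqrt s}g. \tag{14}$$

All benign sets have diameter at most $\sqrt2$. A defense has the same output law on the $g$ instances of Lemma B.1, so $\varepsilon^*\ge\sqrt s/(\sqrt2\,g)$.

Both covers in Lemma B.2 have $g\le12T\le L$. The first gives $\sqrt s/g\ge2\alpha/3$. The second gives $\sqrt s/g\ge\sqrt{\rho\Lambda/(384T)}$. The larger of these is $\Omega(\varepsilon_0)$. ∎

### B.4 Proof for Vote-Only Defenses

*Proof of Proposition 4.4.* Fix a $C$-set $B$. Of the $n_1=\binom nk$ subsets, let $n_{\rm bad}$ meet $B$. Then $n_{\rm bad}/n_1\ge1-e^{-k\alpha}\ge\rho/2$, so $g=\lceil n_1/n_{\rm bad}\rceil\le3/\rho$.

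Fix a multiset of $n_1$ votes for actions $1,\dots,g$, with at most $n_{\rm bad}$ votes for each. For every $j$, arrange these votes into a table in which action $j$ appears only on subsets meeting $B$. Realize each table by Lemma B.1, using disjoint message alphabets so that one policy serves for all $g$ instances.

A vote-only defense has the same output law on these instances, and action $j$ is not benign in instance $j$. Its average failure probability is therefore at least $1/g\ge\rho/3$.

For continuous actions, replace action $j$ by $e_j$. The calculation (14) with $s=1$ gives relative error at least $1/(\sqrt2\,g)\ge\rho/5$. ∎

### B.5 Proofs of the Reward Certificates

*Proof of Corollary A.1.* Consider the benign schedule that simulates the attacker and the ensemble. It copies the ensemble until the first non-benign output, and from that step on it plays arbitrary benign actions. The two runs differ by step $t\ge0$ with probability at most $1-(1-\delta^*)^{t+1}$. So the loss is at most
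$$\sum_{t\ge0}\gamma^t\big(1-(1-\delta^*)^{t+1}\big)=\frac{\delta^*}{(1-\gamma)(1-\gamma+\gamma\delta^*)}.$$

For the converse, take a table of value $\delta^*$ and a distribution $\mu$ satisfying (4). At each step the environment draws a fresh $B\sim\mu$, which the senders observe and the victim does not. The messages and the attack are those of Lemma B.1. An action in $A_B$ earns $1$. Any other action earns $0$ and leads to an absorbing state with zero reward.

Every benign schedule earns $1/(1-\gamma)$. By (4), any defense survives each step with conditional probability at most $1-\delta^*$. Its loss is therefore at least the same sum. ∎

*Proof of Corollary A.2.* Put $V(z)=\min_{a\in\mathcal A_{\rm benign}}Q(z,a)$. The Bellman equation reads $Q(z,a)=\mathbb E[r+\gamma V(z')\mid z,a]$, and $V_{\rm ben}=\mathbb E\,V(z_0)$.

By concavity, $Q(z,\cdot)\ge V(z)$ on $\operatorname{conv}\mathcal A_{\rm benign}$. Projection onto $\mathcal A$ does not increase the distance to this hull. Theorem 4.3 and the Lipschitz assumption then give
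$$Q(z,\tilde a)\ge V(z)-O(\kappa\Delta\varepsilon_0).$$
Take expectations at step $t$, multiply by $\gamma^t$, and sum. The value terms telescope, which proves the upper bound.

For the converse, let $\mathcal A$ be the unit ball, and use (13) with the better of the two covers. At each step the environment draws a fresh uniform $j\in[g]$, hidden from the victim. It presents instance $j$ of Lemma B.1 and pays $\langle u_j,a\rangle$.

Here $Q(z,\cdot)$ is affine and $1$-Lipschitz, and benign sets have diameter at most $\sqrt2$. Every benign action earns $\sqrt s/g=\Omega(\varepsilon_0)$. The action of any defense is independent of the current $j$, so it earns zero in expectation. Rescaling actions and rewards gives the claim for all $\kappa$ and $\Delta$. ∎
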